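# Affectation d'arêtes à des fenêtres de temps : nouveaux rapports d'approximation et un seuil exact

Claude

*Autonomous unpublished manuscript*

**Résumé.** Nous cherchons une partition des arêtes d'un multigraphe pondéré en couplages qui minimise la somme de leurs poids maximaux. Pour tout ε > 0 fixé, nous obtenons en temps polynomial les rapports 19/13 + ε (multigraphes bipartis), 12/7 + ε (graphes simples) et 17/9 + ε (multigraphes). Si P ≠ NP, le meilleur rapport pour les multigraphes bipartis de degré au plus 4 est exactement 6/5.

# Time slot scheduling of edges: improved approximation ratios and an exact threshold

**Abstract.** In the edge version of time slot scheduling, also called max edge-coloring, the edges of a weighted multigraph are to be partitioned into matchings. Each matching costs the weight of its heaviest edge, and the total cost is minimized. For every fixed ε > 0 we obtain in polynomial time the ratio 19/13 + ε (about 1.462) in bipartite multigraphs, where 1.74 was known. We also obtain 12/7 + ε in simple graphs and 17/9 + ε in multigraphs, where 2 was known. Assuming P ≠ NP, we raise the inapproximability bound for bipartite graphs from 7/6 to 6/5. The new bound already holds for maximum degree 4, and we give an algorithm that attains it in bipartite multigraphs of maximum degree at most 4.

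**Keywords:** Weighted coloring; Edge coloring; Batch scheduling; Iterated rounding; Inapproximability.

## 1 Introduction

Let $H=(V,E)$ be a loopless multigraph with $m$ edges and positive integer edge weights $w(e)$. An edge is a job that occupies its two endpoints for $w(e)$ units of time. Jobs sharing a time slot must form a matching, and the slot lasts as long as its longest job. A schedule is thus an edge coloring $\mathcal M=(M_1,\dots,M_k)$, with $k$ unrestricted, and its cost is
$$C(\mathcal M)=\sum_{i=1}^k \max\{w(e):e\in M_i\}.$$
We call ETSS the problem of minimizing this cost. We write $\mathrm{opt}(H)$ for the minimum and $\Delta$ for the maximum degree.

Demange, de Werra, Monnot and Paschos ([4]) proved that weighted node coloring is NP-hard in bipartite graphs, in split graphs and in line-graphs of bipartite graphs. The approximability of the first two cases has since been settled: the threshold is $8/7$ in bipartite graphs, and split graphs admit an approximation scheme (see de Werra et al. ([5]) and Pemmaraju and Raman ([12])). The third case is bipartite ETSS. For it, [4] gives the ratio $(2\Delta-1)/3$ for $\Delta\ge3$ and the lower bound $8/7$.

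In [5] the threshold of bipartite ETSS is shown to be $7/6$ when $\Delta=3$. Kesselman and Kogan ([9]) proved that the greedy algorithm has ratio 2, and Bourgeois et al. ([2]) gave ratios depending on $\Delta$. Lucarelli and Milis ([10]) reached $1.74$ in bipartite graphs. In general graphs, the lower bound $4/3$ follows from Holyer ([8]). The table compares our results with the best earlier constants known to us. Here $\varepsilon>0$ is fixed, and lower bounds assume P ≠ NP.

| Class | Earlier | This paper |
|---|---|---|
| Simple graphs | ratio $2$ | $12/7+\varepsilon$ (Proposition 3) |
| Multigraphs | ratio $2$ | $17/9+\varepsilon$ (Proposition 3) |
| Bipartite multigraphs | ratio $1.74$ | $19/13+\varepsilon$ (Proposition 4) |
| Bipartite graphs | lower bound $7/6$ | lower bound $6/5$ (Proposition 5) |
| Bipartite multigraphs, $\Delta\le4$ | threshold unknown | threshold $6/5$ (Propositions 5, 6) |

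For unbounded degree, gaps remain between the lower and the upper bounds.

Our algorithms replace weights by deadlines and then follow a scheme from coflow scheduling. Rohwedder and Schnaars ([13], [14]) assign edges to blocks of slots by iterated rounding and average several schedules, one of them greedy. The closest work is that of Cherniavskii et al. ([3], Theorem 4). In a bipartite multigraph, they round so that one block keeps its capacity and every other block exceeds it by at most 1. We extend their theorem, and the counting argument behind it, in two ways. First, we remove the bipartiteness assumption. Second, in the bipartite case we protect a second block under a condition on the support, which is what takes the ratio below $3/2$.

We use the following classical edge coloring theorems, all of which have polynomial algorithms (see Schrijver ([15])). A bipartite multigraph can be colored with $\Delta$ colors (König), a simple graph with $\Delta+1$ colors (Vizing), and a multigraph with $\lfloor3\Delta/2\rfloor$ colors (Shannon). A simple graph whose nodes of degree $\Delta$ are pairwise non-adjacent can be colored with $\Delta$ colors (Fournier ([7])).

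## 2 General properties

### 2.1 From weights to deadlines

Suppose that each edge has a *deadline* $d(e)\in\{1,\dots,m\}$, and put $E_i=\{e:d(e)\le i\}$. An edge coloring $c$ by positive integers is *on time* if $c(e)\le d(e)$ for all $e$. The deadlines are *feasible* if such a coloring exists.

A nondecreasing integer function $f$, with $f(0)=0$, is *attainable* on a class of multigraphs if some polynomial algorithm, given a member of the class with feasible deadlines, finds an edge coloring with $c(e)\le f(d(e))$ for all $e$.

The next proof guesses a sorted vector approximately. This is a standard device (see for instance Aouad and Segev ([1])).

**Proposition 1.** *Let $f_1,\dots,f_q$ be attainable on a class, and suppose that a convex combination $\bar f$ of them satisfies $\bar f(i)\le\rho i$ for all $i\ge1$. Then, for every fixed $\varepsilon>0$, ETSS is approximable within $\rho+\varepsilon$ on this class in polynomial time. If the class has bounded degree, it is approximable within $\rho$.*

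**Proof.** Let $W$ be the largest edge weight. Let $w_1^*\ge\dots\ge w_m^*$ be the costs of the classes of an optimal coloring, padded with zeros. Consider a sequence $W=u_1\ge\dots\ge u_m\ge u_{m+1}=0$ with $u_i\ge w_i^*$ for all $i\le m$, and set $d(e)=\max\{i:u_i\ge w(e)\}$. The optimal coloring shows that these deadlines are feasible.

Suppose that $c(e)\le f(d(e))$ for all $e$. An edge whose color exceeds $f(i-1)$ has deadline at least $i$, hence weight at most $u_i$. So $c$ costs at most
$$\sum_{i=1}^m\bigl(f(i)-f(i-1)\bigr)u_i=\sum_{i=1}^m f(i)(u_i-u_{i+1}).$$
The best of the $q$ colorings therefore costs at most $\rho\sum_i i(u_i-u_{i+1})=\rho\sum_i u_i$.

It remains to produce a polynomial list of sequences that contains a suitable $u$. We then run the $q$ algorithms on each sequence, discard the runs that fail or exceed their time bound, and keep the cheapest coloring.

Some optimal coloring has at most $2\Delta-1$ classes ([4], Corollary 2). For bounded degree we can thus list all possibilities for $w^*$ itself.

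In general, fix a rational $\delta>0$ and put $\gamma=1+\delta$. The *levels* are the numbers $W,W\gamma^{-1},\dots,W\gamma^{-h}$, where $h\ge0$ is least with $\gamma^h\ge m/\delta$. Group the indices $1,\dots,m$ by the value of $\lfloor\log_\gamma i\rfloor$; this gives $g\le1+\log_\gamma m$ groups. List all nonincreasing sequences of levels that start with $W$ and are constant on groups. There are at most $2^{g+h}$ of them, a polynomial number for fixed $\delta$.

One of these sequences takes as $u_i$ the least level that is at least $w^*_{i'}$, where $i'$ is the first index in the group of $i$. Since $\lceil i/\gamma\rceil\le i'\le i$,
$$w_i^*\le u_i\le\gamma w^*_{\lceil i/\gamma\rceil}+\delta W/m .$$
For $\tau\ge0$, if $N$ of the numbers $w_i^*$ exceed $\tau$, then at most $\gamma N$ indices $i$ have $w^*_{\lceil i/\gamma\rceil}>\tau$. Integrating over $\tau$ gives $\sum_iw^*_{\lceil i/\gamma\rceil}\le\gamma\,\mathrm{opt}(H)$. Hence $\sum_iu_i\le(\gamma^2+\delta)\,\mathrm{opt}(H)$, and it suffices to take $\delta$ small. ∎

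### 2.2 Rounding a fractional assignment

An *assignment* of the edges to *blocks* $0,1,\dots,p$ is a vector $x\ge0$ with $\sum_jx_{e,j}=1$ for every edge $e$. An edge is *fractional* if it has at least two positive coordinates. The *load* of block $j$ at node $v$ is the linear form $\ell_{v,j}(x)=\sum_{e\ni v}x_{e,j}$.

**Proposition 2.** *Let $b_0,\dots,b_p$ be nonnegative integers, and let $x$ be a rational assignment with $\ell_{v,j}(x)\le b_j$ for all $v,j$. Assume one of the following:*

*(i) $x_{e,0}=0$ for every edge $e$;*

*(ii) $H$ is bipartite, and every edge with $x_{e,0}>0$ has $x_{e,j}=0$ for all $j\ge2$.*

*Then one can find in polynomial time a partition $(F_0,\dots,F_p)$ of $E$ such that $e\in F_j$ implies $x_{e,j}>0$, and*
$$\Delta(F_0)\le b_0,\qquad\Delta(F_1)\le b_1,\qquad\Delta(F_j)\le b_j+1\quad(j\ge2).$$

**Proof.** Call a pair $(v,j)$ *released* if $j\ge2$ and at most $b_j+1$ edges at $v$ have $x_{e,j}>0$. We repeatedly shrink the support of $x$, keeping $\ell_{v,j}(x)\le b_j$ for all unreleased pairs. Released pairs stay released, and the hypothesis (i) or (ii) is preserved. Once $x$ is integral, it defines the required partition.

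Suppose that $x$ is not integral. Declare all unreleased pairs *active*, with one exception: under (i), choose an endpoint $s$ of a fractional edge and leave $(s,1)$ inactive. Let $P$ be the polytope of assignments whose support lies in that of $x$ and which satisfy the bounds of the active pairs. Replace $x$ by an extreme point of $P$. Under (i), choose one that minimizes $\ell_{s,1}$; since the old $x$ lies in $P$, we still have $\ell_{s,1}(x)\le b_1$.

It suffices to show that this step shrinks the support. Assume that it does not.

Let $Y$ be the space of vectors $y$ that vanish outside the support of $x$ and satisfy $\sum_jy_{e,j}=0$ for every $e$. For a node $v$, put
$$o_j=\sum_{e\ni v,\ x_{e,j}>0}(1-x_{e,j}),\qquad D_v=\sum_jo_j .$$
An edge at $v$ with $k$ positive coordinates contributes $k-1$ to $D_v$. Thus $D_v$ is an integer and $\dim Y=\frac12\sum_vD_v$. Also, $o_j>0$ exactly when $\ell_{v,j}$ is nonzero on $Y$.

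Let $T$ be the set of those $j$ for which $(v,j)$ is active, $\ell_{v,j}(x)=b_j$ and $o_j>0$. Let $R_v$ be the span of the forms $\ell_{v,j}$, $j\in T$, restricted to $Y$, and put $r_v=\dim R_v$. If $D_v=0$, then $r_v=0$. For $D_v>0$ we use three facts.

(a) *For $j\in T$, the number $o_j$ is a positive integer, and $o_j\ge2$ if $j\ge2$.* Indeed, $o_j+b_j$ is the number of edges at $v$ with $x_{e,j}>0$, and $(v,j)$ is not released.

(b) *If $\sum_{j\in T}o_j\ge2|T|-1$, then $D_v\ge2r_v$. If $\sum_{j\in T}o_j\ge2|T|$, then $D_v>2r_v$.* When $D_v\ge1+\sum_{j\in T}o_j$, this follows from $r_v\le|T|$. Otherwise $D_v=\sum_{j\in T}o_j$ by integrality, so $T$ indexes all the forms at $v$ that are nonzero on $Y$. These forms sum to zero on $Y$. Hence $r_v\le|T|-1$, and both claims follow again.

(c) *If $0\in T$, then $o_1\ge1$; moreover, $o_1>1$ or $\ell_{v,1}=-\ell_{v,0}$ on $Y$.* Let $A$ be the set of fractional edges at $v$ with $x_{e,0}>0$. These edges use exactly the blocks 0 and 1. Their contribution to $o_1$ is $\sum_{e\in A}x_{e,0}$, which is a positive integer because $0\in T$. If another fractional edge at $v$ uses block 1, then $o_1>1$. If none does, then $\ell_{v,0}+\ell_{v,1}$ vanishes on $Y$.

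Now place each node with $D_v>0$ in the first of the following cases that applies.

1. $0\in T$ and $\ell_{v,1}=-\ell_{v,0}$ on $Y$. With $k=|T\setminus\{0,1\}|$ we have $r_v\le k+1$, and $D_v\ge2k+2$ by (a) and (c). So $D_v\ge2r_v$.
2. $1\in T$. If also $0\in T$, then $o_1\ge2$ by (a) and (c). So at most one $j\in T$ has $o_j=1$, and (b) gives $D_v\ge2r_v$.
3. $0\in T$. Here $1\notin T$ and $o_1>1$, so $D_v\ge2|T|-1+o_1>2r_v$.
4. $0,1\notin T$. Then (a) and (b) give $D_v>2r_v$.

Since $x$ is an extreme point, no nonzero $y\in Y$ is annihilated by all the spaces $R_v$. Therefore
$$\dim Y\le\dim\sum_vR_v\le\sum_vr_v\le\tfrac12\sum_vD_v=\dim Y .$$
It follows that the sum of the spaces $R_v$ is direct and that every node with $D_v>0$ is in case 1 or 2.

Under (i), the node $s$ is in case 4, a contradiction. Under (ii), $\ell_{v,1}$ is a nonzero element of $R_v$ whenever $D_v>0$, and it vanishes on $Y$ otherwise. But the forms $\ell_{v,1}$ have the same sum over the two sides of $H$. This contradicts directness. ∎

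A *plan* is a sequence of integers $(a;t_1,t_2,\dots)$ with $0\le a<t_1<t_2<\cdots$. All our plans are eventually arithmetic progressions.

**Corollary 1.** *Fix a plan, and suppose that $a=0$ or that $H$ is bipartite. Given feasible deadlines, one can partition $E$ in polynomial time into sets $F_0,F_1,\dots$ such that $E_a\subseteq F_0$, $E_{t_j}\subseteq F_0\cup\dots\cup F_j$ for $j\ge1$, and*
$$\Delta(F_0)\le a,\quad\Delta(F_1)\le t_1-a,\quad\Delta(F_2)\le t_2-t_1+a+1,\quad\Delta(F_j)\le t_j-t_{j-1}+1\ \ (j\ge3).$$

**Proof.** By linear programming, find numbers $z_{e,i}\ge0$, for $1\le i\le d(e)$, with $\sum_iz_{e,i}=1$ for all $e$ and $\sum_{e\ni v}z_{e,i}\le1$ for all $v,i$. An on-time coloring shows that they exist.

Take the least $p\ge2$ with $t_p\ge m$. Define $x_{e,0},\dots,x_{e,p}$ by summing $z_{e,i}$ over the intervals $(0,a],(a,t_1],(t_1,t_2],\dots,(t_{p-1},t_p]$. Then, for every edge with $d(e)>t_1$, move the amount $x_{e,0}$ from block 0 to block 2.

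The loads are bounded by the lengths of the intervals, with an additional $a$ in block 2. An edge that still uses block 0 has $d(e)\le t_1$, so it uses no block $j\ge2$. Edges of $E_a$ use only block 0, and edges of $E_{t_j}$ use only blocks $0,\dots,j$. Proposition 2 now gives the partition. ∎

## 3 Approximating ETSS in general graphs

Greedy coloring attains $2i-1$. We first save one color by choosing the first matching carefully.

**Lemma 1.** *The function with $f_0(1)=1$ and $f_0(i)=2i-2$ for $i\ge2$ is attainable on all multigraphs.*

**Proof.** By feasibility, a node meets at most $i$ edges of $E_i$. Let $i(v)$ be the least $i\ge1$ for which $v$ meets exactly $i$ of them, with $i(v)=\infty$ if there is none. Call an edge $e=[u,v]$ *admissible* if $d(e)\le\min\{i(u),i(v)\}$.

If $i(v)$ is finite, an on-time coloring uses all the colors $1,\dots,i(v)$ on the edges of $E_{i(v)}$ at $v$. Its first color class is therefore a matching of admissible edges that covers every node with finite $i(v)$. Compute such a matching $M$ by a weighted matching algorithm, and give it color 1.

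Then $E_1\subseteq M$, and for every $i\ge1$ each node meets at most $i-1$ edges of $E_i\setminus M$. Color the remaining edges greedily with $2,3,\dots$, in nondecreasing order of deadline. An edge of deadline $i$ is adjacent to at most $2(i-2)$ earlier edges outside $M$, so its color is at most $2i-2$. ∎

For $t\in\{2,3,4,5\}$, algorithm `GEN_SLOTS`$(t)$ proceeds as follows.

1. Apply Corollary 1 with the plan $(0;t,t+4,t+8,\dots)$.
2. Extend $E_1$ to a maximal matching $M$ of $F_1$, and give $M$ color 1.
3. Color $F_1\setminus M,F_2,F_3,\dots$ in this order, each with new colors. Use the theorems of Vizing and Fournier if $H$ is simple, and that of Shannon otherwise.

Reserving a slot for $E_1$ is also done in [3], following Rohwedder and Schnaars. In simple graphs, the maximality of $M$ lets us do so at no extra cost.

**Proposition 3.** *For every fixed $\varepsilon>0$, ETSS is approximable in polynomial time within $12/7+\varepsilon$ in simple graphs, and within $17/9+\varepsilon$ in multigraphs.*

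**Proof.** Let $H$ be simple. The nodes of degree $t$ in $F_1\setminus M$ are not covered by $M$, so no edge of $F_1$ joins two of them. Hence $t$ colors suffice for $F_1\setminus M$. Each later block has maximum degree at most 5 and takes at most 6 colors. So the algorithm attains
$$f_t(1)=1,\qquad f_t(i)=t+1+6\lceil(i-t)/4\rceil\quad(i\ge2).$$
Since $\sum_{t=2}^5\lceil(i-t)/4\rceil=i-2$, for $i\ge2$ we get
$$3f_0(i)+\sum_{t=2}^5f_t(i)=(6i-6)+18+6(i-2)=12i .$$
The coefficients add up to 7.

In a multigraph, the algorithm attains $f_t(1)=1$ and $f_t(i)=1+\lfloor3t/2\rfloor+7\lceil(i-t)/4\rceil$ for $i\ge2$. For $i\ge2$ this gives
$$5f_0(i)+\sum_{t=2}^5f_t(i)=(10i-10)+24+7(i-2)=17i ,$$
and the coefficients add up to 9.

All these functions equal 1 at $i=1$, so Proposition 1 applies in both cases. ∎

## 4 The bipartite case

### 4.1 A positive result

Given a plan, algorithm `BIP_SLOTS` applies Corollary 1 and colors $F_0,F_1,\dots$ in this order by König's theorem, each with new colors. It attains
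$$f(i)=\begin{cases}a&\text{if }1\le i\le a,\\ t_1&\text{if }a<i\le t_1,\\ t_j+a+j-1&\text{if }t_{j-1}<i\le t_j,\ j\ge2.\end{cases}\tag{1}$$

**Proposition 4.** *For every fixed $\varepsilon>0$, ETSS is approximable in polynomial time within $19/13+\varepsilon$ in bipartite multigraphs.*

**Proof.** Use the nine plans below. Plans 1–6 continue with step 2, and plans 7–9 with step 3. The values of $f$ come from (1).

| Plan | Coefficient | $a$ | $t_1,t_2,\dots$ | $f(1)$ | $f(2)$ | $f(3)$ | $f(4)$ | $f(5)$ | $f(6)$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 3 | 0 | 2, 4, 6, 8, … | 2 | 2 | 5 | 5 | 8 | 8 |
| 2 | 2 | 1 | 3, 6, 8, 10, … | 1 | 3 | 3 | 8 | 8 | 8 |
| 3 | 2 | 1 | 5, 7, 9, … | 1 | 5 | 5 | 5 | 5 | 9 |
| 4 | 1 | 0 | 2, 4, 7, 9, 11, … | 2 | 2 | 5 | 5 | 9 | 9 |
| 5 | 1 | 2 | 5, 7, 9, … | 2 | 2 | 5 | 5 | 5 | 10 |
| 6 | 1 | 1 | 3, 5, 7, 9, … | 1 | 3 | 3 | 7 | 7 | 10 |
| 7 | 1 | 0 | 2, 5, 8, … | 2 | 2 | 6 | 6 | 6 | 10 |
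| 8 | 1 | 1 | 4, 7, 10, … | 1 | 4 | 4 | 4 | 9 | 9 |
| 9 | 1 | 1 | 3, 6, 9, … | 1 | 3 | 3 | 8 | 8 | 8 |
| Weighted sum $S(i)$ | | | | 19 | 38 | 57 | 76 | 94 | 114 |

Thus $S(i)\le19i$ for $i\le6$.

Let $i\ge6$, so that $i>t_1$ in every plan. Then $f(i+1)-f(i)$ equals $t_{j+1}-t_j+1$ if $i=t_j$ for some $j$, and it is zero otherwise. Among plans 1–6, an even $i$ occurs exactly in plans 1–2 and an odd $i$ exactly in plans 3–6. Each of these two groups has total coefficient 5. In addition, $i$ occurs in exactly one of plans 7–9. Hence
$$S(i+1)-S(i)=5\cdot3+4=19 .$$
So $S(i)\le19i$ for all $i$. The coefficients add up to 13, and Proposition 1 applies. ∎

**Remark 1.** Plans with $a=0$ need only the rounding theorem of [3]. Averaging $(0;1,3,5,\dots)$ and $(0;2,4,6,\dots)$ gives $\rho=3/2$ in Proposition 1, and no combination of such plans gives less. Indeed, $b+1\ge4(1-2^{-b})$ for every integer $b\ge1$, so (1) with $a=0$ yields
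$$\sum_{i\ge1}2^{-i}f(i)=t_1+\sum_{j\ge1}(t_{j+1}-t_j+1)2^{-t_j}\ge t_1+4\cdot2^{-t_1}\ge3,$$
whereas $\sum_{i\ge1}i2^{-i}=2$.

### 4.2 An inapproximability result

We reduce from the following problem: given a planar cubic bipartite graph $B$ and a proper coloring of some of its edges with colors $1,2,3$, decide whether it extends to an edge 3-coloring of $B$. Marx ([11]) proved this NP-complete, strengthening a result of Fiala ([6]). The bounds of [4] and [5] come from one instance with three slots. We combine four instances with four slots.

**Proposition 5.** *Unless P = NP, ETSS has no polynomial algorithm with a constant ratio smaller than $6/5$. This holds even in simple planar bipartite graphs with $\Delta\le4$ and weights in $\{1,2,3,4\}$.*

**Proof.** Take a triple $\mathbf t=(t_1,t_2,t_3)$ with $1\le t_1<t_2<t_3\le4$. Put $t_0=0$ and $I_j=\{t_{j-1}+1,\dots,t_j\}$. A *$j$-plug* at a node $v$ consists of an edge $[v,u]$ of deadline $t_j$, where $u$ is a new node, together with $t_{j-1}$ pendant edges at $u$ of deadline $t_{j-1}$. An on-time coloring must give $[v,u]$ a color in $I_j$, and any color in $I_j$ extends to the rest of the plug.

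Build $B_{\mathbf t}$ from $B$ as follows. Delete the precolored edges and give the other edges deadline $t_3$. For each node $v$ of $B$ and each $j$, attach $|I_j|$ $j$-plugs at $v$ if $v$ met an edge precolored $j$, and $|I_j|-1$ of them otherwise. The graph $B_{\mathbf t}$ is simple, planar and bipartite. Its old nodes have degree $t_3$, and its new nodes have degree at most 4.

*The graph $B_{\mathbf t}$ has an on-time coloring if and only if the precoloring extends.* In an on-time coloring, the plugs at $v$ leave at most one color of $I_j$ for the old edges, and none if $v$ met an edge precolored $j$. Giving color $j$ to the old edges colored from $I_j$ therefore extends the precoloring. Conversely, given an extension, assign color $t_j$ to the undeleted edges of color $j$. At each node, the unused colors of $I_j$ suffice for its $j$-plugs.

Let $H$ be the disjoint union of the four graphs $B_{\mathbf t}$ and, for $i=1,\dots,4$, a star with $i$ edges of deadline $i$. Set $w(e)=5-d(e)$.

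If the precoloring extends, then $H$ has an on-time coloring, so $\mathrm{opt}(H)\le4+3+2+1=10$.

Suppose that it does not extend. Take any coloring of $H$, and number its classes in nonincreasing order of cost. Let $N_i$ be the number of classes of cost at least $5-i$. The total cost is $N_1+N_2+N_3+N_4$, and $E_i$ lies in the first $N_i$ classes. The stars force $N_i\ge i$. If $N_i=i$ held for all three entries $i$ of some triple $\mathbf t$, then $B_{\mathbf t}$ would be colored on time, which is impossible. So $N_i\ge i+1$ for at least two indices, and the cost is at least 12.

A ratio below $12/10$ would distinguish the two cases. ∎

### 4.3 Maximum degree four

A family of sets is *laminar* if any two of its members are disjoint or nested. Suppose that each node of a bipartite multigraph carries a laminar family of sets of incident edges, each with integer lower and upper bounds. Then an edge set that meets every one of these sets in a permitted number of edges can be found in polynomial time, if one exists. This is because the incidence matrix of a union of two laminar families is totally unimodular ([15], Chapter 41). We call this computation a *laminar selection*.

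**Lemma 2.** *On bipartite multigraphs with $\Delta\le4$, the three functions whose values at $1,\dots,5$ are*
$$f_1=(1,2,4,5,6),\qquad f_2=(1,3,3,5,6),\qquad f_3=(2,2,4,4,6),$$
*and whose value is 7 at every $i\ge6$, are attainable.*

**Proof.** An edge is adjacent to at most six others, so the edges outside $E_5$ can be colored last, greedily, with colors at most 7. We may thus assume $E=E_5$. Let $c^*$ be an on-time coloring. It serves only to show that the selections below exist.

*The function $f_1$.* Color $E_2$ on time with colors 1 and 2; each of its components has only two colorings to try. Let $g(v)$ be the degree of $v$ in $E_2$. Find sets $X\subseteq E\setminus E_2$ and $Z\subseteq E\setminus E_3$, not necessarily disjoint, such that at every node $v$:

- $\deg_X(v)\le2-g(v)$;
- $\deg(v)-3\le\deg_Z(v)\le2$, and at most one edge of $Z$ at $v$ has deadline 4;
- $g(v)+\deg_X(v)+\deg_Z(v)\ge\deg(v)-1$.

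This is a laminar selection on two copies of the edges. It has a solution: take for $X$ the edges outside $E_2$ with $c^*\in\{1,2\}$, and for $Z$ the edges with $c^*\in\{4,5\}$.

Each node with $g(v)=0$ and $\deg_X(v)\ge1$ picks one of its edges in $X$. If $\deg_X(v)=2$ and $\deg_Z(v)=1$, it picks an edge outside $Z$. Let $X'$ be the set of picked edges.

The components of $X'$ are paths and even cycles, and a node with $g(v)>0$ can occur only as the end of a path. A path with $k$ edges contains at least $k$ picking nodes, so at most one of its ends meets $E_2$. At such an end $g(v)=1$. Hence the 2-coloring of $E_2$ extends to $X'$.

Put $Q=E\setminus(E_2\cup X')$. We claim that $\Delta(Q)\le3$ and that every node of degree 3 in $Q$ meets $Z\cap Q$. Let $\deg_Q(v)\ge3$.

- If $\deg(v)=3$, then $g(v)=0$ and $v$ picked nothing. So $\deg_X(v)=0$ and $\deg_Z(v)=2$, and all edges at $v$ lie in $Q$.
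- If $\deg(v)=4$ and $g(v)\ge1$, then one edge at $v$ lies in $E_2$ and the other three lie in $Q$. One of these three lies in $Z$.
- If $\deg(v)=4$ and $g(v)=0$, then $\deg_X(v)+\deg_Z(v)\ge3$. So $v$ picked an edge, and its other three edges lie in $Q$. By the picking rule, one of these three lies in $Z$.

This proves the claim. Choose a minimal set $Z'\subseteq Z\cap Q$ that covers the nodes of degree 3 in $Q$. By minimality, its components are stars. Each has at most two edges, of which at most one has deadline 4. Color them with 5 and 6, giving color 5 to the edges of deadline 4. Finally, $Q\setminus Z'$ has maximum degree at most 2 and receives colors 3 and 4.

*The function $f_2$.* By a laminar selection, find $K_2\subseteq E\setminus E_1$ of maximum degree at most 2 that covers all nodes of degree 4 and omits, at each node, at most one edge of $E_3$ and at most two edges of deadline 4. The edges with $c^*\in\{2,3\}$ form such a set. Put $K_1=E_3\setminus K_2$, $K_3=E\setminus(K_1\cup K_2)$ and $K_4=\emptyset$.

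We aim at the degree bounds $1,2,2,1$ for $K_1,K_2,K_3,K_4$. Only the bound for $K_3$ can fail. Suppose that it fails at $v$. Then $v$ has exactly three edges in $K_3$, and its fourth edge, if any, lies in $K_2$. So $v$ has room in each of $K_1,K_2,K_4$. One of its edges in $K_3$, say $e=[u,v]$, has deadline 5. The node $u$ has at most three other edges, while the bounds for $K_1,K_2,K_4$ add up to 4. So $e$ can be moved into one of these three sets.

Each move shrinks $K_3$, so eventually all four bounds hold. Color $K_1,\dots,K_4$ with the colors $\{1\}$, $\{2,3\}$, $\{4,5\}$ and $\{6\}$, respectively. This attains $f_2$, since $E_1\subseteq K_1$, $E_3\subseteq K_1\cup K_2$ and $E_4\cap K_4=\emptyset$.

*The function $f_3$.* By a laminar selection, split $E_4$ into sets $K\supseteq E_2$ and $K'$, each of maximum degree at most 2. The coloring $c^*$ shows that this is possible. Add edges of deadline 5 to $K$ or $K'$ as long as the degree bounds allow.

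Let $[u,v]$ be a leftover edge. Each of $K$ and $K'$ has degree 2 at $u$ or at $v$. Since $\Delta\le4$, neither endpoint has degree 2 in both sets. So each endpoint has degree 2 in one of them, and the leftover edges have maximum degree at most 2. Color $K$, $K'$ and the leftover edges with $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, respectively. ∎

**Proposition 6.** *In bipartite multigraphs with $\Delta\le4$, ETSS is approximable in polynomial time within $6/5$. Unless P = NP, no smaller constant ratio is possible.*

**Proof.** The function $2f_1+2f_2+f_3$ takes the values $6,12,18,24,30$ at $i=1,\dots,5$, and the value $35\le6i$ at every $i\ge6$. Its coefficients add up to 5, so the bounded degree case of Proposition 1 gives the ratio $6/5$. The lower bound is Proposition 5. ∎
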